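# Dimension-Free Centroid Approximation in Almost Every Coordinate System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Byzantine-tolerant aggregation rule should stay inside a region determined by the non-faulty vectors (validity) and close to their average (centroid approximation). Cambus, Melnyk, Milentijević and Schmid showed that these goals conflict. With $n$ clients, $t$ faults and dimension $d$, box validity forces an approximation ratio of $\Omega(\sqrt{\min\{n/t,d\}})$. We prove that the conflict disappears in almost every coordinate system. If $t/n$ is bounded away from $1/3$ from below, then for all non-faulty inputs, all but an $e^{-d}$ fraction of orthonormal bases admit exact box validity with a constant ratio. The algorithm is deterministic, and the Byzantine clients may know the basis. More generally, convex validity on blocks of $k$ coordinates costs $\Theta(k)$ for every fixed fraction of faults below $1/\max\{3,k+1\}$, and this threshold is optimal. For box validity we determine the optimal ratio, up to constants, for all $t<n/2$. It has a phase transition at $n=3t$, where it equals $\Theta(\min\{n,d\}^{1/4})$. Finally, one basis suffices for an entire training run, at the cost of the square root of a logarithm.

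## 1 Introduction

In federated learning, a server repeatedly collects one vector from each of $n$ clients and combines them into a model update. Without faults, it would use their average. If up to $t$ clients are Byzantine, it needs a rule that limits their influence and still represents the non-faulty clients, whose data may differ widely.

Two notions express these requirements. A *validity condition* confines the output to a region that depends only on the non-faulty vectors, such as their convex hull or their bounding box. The *centroid approximation ratio* [4] divides the distance to the non-faulty average by the smallest worst-case error achievable on the received vectors.

Cambus et al. [5] studied how the two notions interact. Convex validity costs a ratio of $\Theta(d)$ and needs $n>(d+1)t$ clients. Box validity needs no such bound. However, their lemmas place its cost between $\sqrt{\min\{\lfloor (n-t)/t\rfloor,d\}/2}$ and $2\sqrt{\min\{n,d\}}$. They obtain constant ratios only for conditions that constrain the output when all non-faulty inputs coincide.

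In this work, we ask whether a system designer has to accept this trade-off. The lower bound for box validity aligns the *non-faulty* inputs with the coordinate axes. The adversary does not control these inputs, and the designer can choose the axes. We show that a single public random choice removes the trade-off, and we determine for which numbers of faults this works.

### 1.1 The benefits of random coordinates

Rotating the parameter space changes neither Euclidean distances nor the average. Box validity in the rotated coordinates is still an exact guarantee that holds for every input. It can be enforced one coordinate at a time, and it is preserved when valid steps are composed. Only the accuracy depends on the random choice.

We do give up range guarantees for the original coordinates, which is unavoidable by the lower bound of [5]. In Euclidean terms, validity becomes stronger. In fixed coordinates, the bounding box can be $\sqrt d$ times larger than the smallest ball around the non-faulty vectors. In random coordinates, this factor is $O(\sqrt{\log n})$ (Lemma 3.1).

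### 1.2 Contributions

Our first main result is Theorem 3.2. We split the rotated coordinates into blocks of size $k$ and require convex validity in each block. This gives box validity for $k=1$ and convex validity for $k=d$. Whenever $t\le(1-\varepsilon)n/\max\{3,k+1\}$, we obtain a ratio of $O_\varepsilon(k)$ with probability $1-e^{-d}$, simultaneously for all Byzantine vectors. Both the order $k$ and the threshold are optimal.

The theorem bounds the cost of validity in terms of the non-faulty vectors alone. Hence any aggregation rule can be made valid, and for $k=1$ the added error is within a constant factor of an error that no rule can avoid. One ingredient is a Helly-type theorem for random projections (Theorem 3.5), which may be useful elsewhere.

Our second main result, Theorem 3.8, determines the cost of box validity up to absolute constants for all $n$, $d$ and $t<n/2$. Its lower bound holds for every distribution over coordinate systems.

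Finally, Byzantine clients can steer the model during training, so later non-faulty inputs may depend on the basis. Theorem 4.1 shows that one basis nevertheless works for all models in a given ball at once. Table 1 summarizes the bounds for one round.

| Validity | Faults | Fixed coordinates [5] | Random public coordinates |
|---|---|---|---|
| box | $t\le(1-\varepsilon)n/3$ | $\Omega(\sqrt{\min\{n/t,d\}})$, $O(\sqrt N)$ | $\Theta(1)$ |
| box | $n=3t+1$ | $O(\sqrt N)$ | $\Theta(N^{1/4})$ |
| box | $(1+\varepsilon)n/3\le t<n/2$ | not considered | $\Theta(\sqrt N)$ |
| $k$-block, $k\ge2$ | $t\le(1-\varepsilon)n/(k+1)$ | $\Theta(d)$ for $k=d$ | $\Theta(k)$ |

*Table 1: Approximation ratios, for $N=\min\{n,d\}$ and constant $\varepsilon>0$.*

### 1.3 Related Work

Convex validity and the safe area come from Mendes et al. [13]. Xiang and Vaidya [20] require convex validity on *all* sets of $k$ coordinates, which does not improve resilience for $k\ge2$. Our blocks are disjoint. Cambus and Melnyk [4] introduced centroid approximation, and [5] is the closest work to ours. Later papers obtain dimension-free guarantees by replacing boxes with inflated balls [6, 14]. Those guarantees are relative to the radius of the non-faulty inputs, which can far exceed the benchmark used here.

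The coordinate-wise trimmed mean is a standard box-valid rule [8, 21]. Spectral filters have dimension-free error bounds [22] but do not guarantee box validity. Our non-faulty radius is a form of the resilience parameter of Steinhardt, Charikar and Valiant [17].

Rotating before a coordinate-wise operation is a familiar idea in dimension reduction [2], quantization [18] and private mean estimation [10]. Gershkov et al. [9] rotate the axes of a vote to bring the coordinate-wise median closer to the mean, in a model without faults. Random projections have also been used to speed up robust aggregation [23]. Our proofs rest on the approximate symmetry of typical projections, a phenomenon known from [7] and from Dvoretzky's theorem [16]. The dimension-free Helly theorem of Adiprasito et al. [1] finds a point *near* all sets of a family. Ours finds a point whose projections lie *exactly in* their projections.

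## 2 Model and Definitions

The server receives $v_1,\dots,v_n\in\mathbb R^d$. We assume $1\le t<n/2$ and write $h=n-t$ and $N=\min\{n,d\}$. A set $H$ of $h$ clients is non-faulty, and $X=(v_i)_{i\in H}$ is the *non-faulty layout*. Vector norms are Euclidean, and $P_E$ is the orthogonal projection onto a subspace $E$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *coordinate system* is an orthogonal matrix $U$ with rows $u_1,\dots,u_d$. Events occur in the following order:

1. An arbitrary layout $X$ is fixed.
2. The matrix $U$ is drawn and published. Unless stated otherwise, it is uniform (Haar distributed).
3. The Byzantine clients choose their vectors, knowing $X$, $U$ and the algorithm.

### 2.1 Centroid approximation

Let $\mu_I$ be the average of $(v_i)_{i\in I}$, and let $\mathrm{Cent}^\star=\mu_H$.

**Definition 2.1 (Approximation ratio [4, 5]).** The *candidate centroids* are the points $\mu_I$ with $|I|=h$. Let $\mathrm{Rad}$ be the radius of the smallest ball containing them. The *ratio* of an output $o$ is the least $\alpha\ge0$ with $\|o-\mathrm{Cent}^\star\|\le\alpha\,\mathrm{Rad}$.

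If there are fewer than $t$ faults, let $H$ be any $h$ non-faulty clients. The average of all non-faulty vectors is a convex combination of candidate centroids, so measuring the error against it changes the ratio by at most $2$.

Put $w_i=v_i-\mathrm{Cent}^\star$ for $i\in H$, and define the *non-faulty radius*
$$\rho=\rho(X)=\frac1h\max_{T\subseteq H,\ |T|\le t}\Big\|\sum_{i\in T}w_i\Big\|.$$
Up to a factor of two, this is the smallest value of $\mathrm{Rad}$ consistent with $X$.

**Lemma 2.2.**

(a) For all Byzantine vectors, $\rho\le2\,\mathrm{Rad}$. If they all equal $\mathrm{Cent}^\star$, then $\mathrm{Rad}\le\rho$.

(b) Every $T\subseteq H$ satisfies $\|\sum_{i\in T}w_i\|\le\lceil |T|/t\rceil h\rho$. With $\lambda=2\lceil h/t\rceil\rho$,
$$\frac1h\sum_{i\in H}|\langle w_i,x\rangle|\le\lambda\|x\|\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$

(c) If the covariance $\frac1h\sum_{i\in H}w_iw_i^\top$ has operator norm at most $\sigma^2$, then $\rho\le\sigma\sqrt{t/h}$.

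*Proof.* For (a), fix $j\le t$ Byzantine clients and let them replace a set $T\subseteq H$ of size $j$. The resulting candidate centroid is $p-\frac1h\sum_{i\in T}w_i$, where $p$ does not depend on $T$. Averaging over $T$ shows that $p$ lies in the covering ball as well. Hence $\|\frac1h\sum_{i\in T}w_i\|\le2\,\mathrm{Rad}$. If the Byzantine vectors equal $\mathrm{Cent}^\star$, then $p=\mathrm{Cent}^\star$ in all cases, which gives the second claim.

For (b), split $T$ into sets of size at most $t$. To obtain (1), split $H$ according to the sign of $\langle w_i,x\rangle$. Part (c) follows from the Cauchy–Schwarz inequality. ∎

### 2.2 Validity conditions

Let $k$ divide $d$. Consecutive groups of $k$ rows of $U$ span orthogonal subspaces $E_1,\dots,E_{d/k}$, called *blocks*.

**Definition 2.3 (Block validity).** An algorithm satisfies *$k$-block validity* in $U$ if its output $o$ always satisfies $P_{E_\ell}o\in\mathrm{Conv}\{P_{E_\ell}v_i:i\in H\}$ for every block $E_\ell$. For $k=1$, this is *box validity*.

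Define
$$\mathrm{Safe}(E)=\bigcap_{|I|=h}\mathrm{Conv}\{P_Ev_i:i\in I\},\qquad \mathrm{Safe}_U=\{o:P_{E_\ell}o\in\mathrm{Safe}(E_\ell)\text{ for all }\ell\}.$$
Any $h$ clients could be the non-faulty ones, so an algorithm is valid exactly when it always outputs a point of $\mathrm{Safe}_U$. This set is nonempty if $n>(k+1)t$, and it can be empty otherwise [13]. For $k=1$ it is the trimmed trusted hyperbox of [5]. In each coordinate, its *safe interval* runs from the $(t+1)$-th smallest to the $(t+1)$-th largest received value.

We measure the cost of validity by
$$\Delta_U(X)=\sup_{\text{Byzantine vectors}}\mathrm{dist}(\mathrm{Cent}^\star,\mathrm{Safe}_U).$$

The *projection algorithm* takes an estimate $y$ and outputs the nearest point $\Pi(y)$ of $\mathrm{Safe}_U$. For $k=1$, it clips each coordinate of $y$ to the safe interval. Unless stated otherwise, $y$ is the average of all $n$ vectors.

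**Lemma 2.4.** Every $y$ satisfies $\|\Pi(y)-\mathrm{Cent}^\star\|\le\|y-\mathrm{Cent}^\star\|+\mathrm{dist}(\mathrm{Cent}^\star,\mathrm{Safe}_U)$. If $\Delta_U(X)\le\alpha\rho$, then the projection algorithm has ratio at most $2+2\alpha$.

*Proof.* Projection onto a convex set is nonexpansive, so $\|\Pi(y)-\Pi(\mathrm{Cent}^\star)\|\le\|y-\mathrm{Cent}^\star\|$. This gives the first claim. The average of all vectors is also the average of the candidate centroids, so it is within $2\,\mathrm{Rad}$ of $\mathrm{Cent}^\star$. Now use Lemma 2.2(a). ∎

In the upper bound proofs of Section 3, we translate the inputs so that $\mathrm{Cent}^\star=0$. We also assume $\rho>0$, since otherwise the non-faulty vectors coincide and $\Delta_U(X)=0$.

### 2.3 Concentration of measure

We use four standard facts [3, 11, 12, 19]. Here $u$ is uniform on $S^{d-1}$, $g$ is a standard Gaussian vector, and $f$ is 1-Lipschitz.

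- **(F1)** We have $\mathrm{Var}f(u)\le2/d$ and $\Pr[|f(u)-\mathbb Ef(u)|>a]\le2e^{-cda^2}$. Likewise, $\mathrm{Var}f(g)\le1$ and $\Pr[f(g)\ge\mathbb Ef(g)+a]\le e^{-a^2/2}$.
- **(F2)** For a unit vector $x$, we have $\mathbb E\langle x,u\rangle^2=1/d$ and $\Pr[|\langle x,u\rangle|\le a/\sqrt d]\le a$.
- **(F3)** If $d\ge3$, $U$ is uniform on $SO(d)$, and $\Phi$ is 1-Lipschitz in the Frobenius norm, then $\Pr[\Phi(U)\ge\mathbb E\Phi(U)+a]\le e^{-cda^2}$.
- **(F4)** (Dudley) If a continuous process $(Z_x)_{x\in S^{k-1}}$ satisfies $\Pr[|Z_x-Z_y|>a\|x-y\|]\le2e^{-a^2}$ for all $x,y$ and $a>0$, then $\mathbb E\max_{x,y}|Z_x-Z_y|^2\le Ck$.

For a function $f$ on $S^{d-1}$ with mean $\bar f$, let
$$\omega_f(E)=\max\{|f(x)-\bar f|:x\in E,\ \|x\|=1\}.$$
The next lemma is Milman's form of Dvoretzky's theorem, summed over all blocks. Its first step is Schechtman's argument [16].

**Lemma 2.5.** Let $f$ be 1-Lipschitz and $s\ge1$. With probability at least $1-e^{-ds^2}$, we have $\sum_\ell\omega_f(E_\ell)^2\le Cs^2$.

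*Proof.* Since $\omega_f\le2$, we may assume $d\ge3$. For unit vectors $x$ supported on the first $k$ coordinates, let $Z_x=f(U^\top x)$. Given $x$ and $y$, put $p=U^\top(x+y)/2$ and $q=U^\top(x-y)/2$. Conditioned on $p$, the vector $q$ is uniform on the sphere of radius $\|x-y\|/2$ in $p^\perp$. The difference $Z_x-Z_y=f(p+q)-f(p-q)$ is an odd, 2-Lipschitz function of $q$. By (F1), the process $c\sqrt d\,Z_x$ satisfies the hypothesis of (F4). Together with $\mathrm{Var}Z_x\le2/d$, this gives $\mathbb E\,\omega_f(E_1)^2\le Ck/d$.

It follows that $\Phi(U)=(\sum_\ell\omega_f(E_\ell)^2)^{1/2}$ has mean at most $C$. When $U$ changes, $\omega_f(E_\ell)$ changes by at most the Frobenius norm of the change in the rows of block $\ell$. Hence $\Phi$ is 1-Lipschitz. Negating a row does not affect $\Phi$, so we may draw $U$ from $SO(d)$ and apply (F3). ∎

## 3 Centroid approximation in random coordinates

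We first consider what box validity guarantees by itself. We then prove the bounds for block validity and determine the cost of box validity for every number of faults. The section ends with fast rotations and peer-to-peer networks.

### 3.1 Guarantees given by validity alone

Suppose the non-faulty vectors lie in a ball with center $p$ and radius $r$. In fixed coordinates, box validity implies $\|o-p\|\le\sqrt d\,r$ [6].

**Lemma 3.1.** With probability at least $1-e^{-d}$, every box-valid output satisfies $\|o-p\|\le C\sqrt{\log n}\,r$.

*Proof.* Assume $r>0$. The function $f(u)=\max_{i\in H}|\langle v_i-p,u\rangle|/r$ is 1-Lipschitz. By (F1) and a union bound, $\bar f\le C\sqrt{(\log n)/d}$. Box validity gives $\|o-p\|^2\le r^2\sum_jf(u_j)^2$, and Lemma 2.5 with $k=1$ finishes the proof. ∎

### 3.2 Upper and lower bounds for centroid approximation

Define the *slack*
$$\gamma=1-\max\{3,k+1\}\cdot\frac tn.$$

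**Theorem 3.2 (Upper bound for block validity).** Assume $\gamma>0$. Let $K=1/\gamma$ if $k=1$, and $K=k\gamma^{-5/2}$ otherwise. For every layout $X$ and every $s\ge1$, with probability at least $1-e^{-ds^2}$,
$$\Delta_U(X)\le CKs\,\rho(X).$$
On this event, the projection algorithm has ratio $O(Ks)$ for all Byzantine vectors.

The plan is to bound the distance to $\mathrm{Safe}(E)$ in terms of $\omega_f(E)$, for a function $f$ that depends only on $X$. We start with box validity.

**Lemma 3.3.** Let $k=1$ and $\gamma>0$. Let $\tau(x)$ be the average of the values $\langle w_i,x\rangle$, $i\in H$, after removing the $t$ smallest and the $t$ largest. Then $\tau$ is odd and $(2\rho/\gamma)$-Lipschitz, and
$$\Delta_U(X)^2\le\sum_{j=1}^d\tau(u_j)^2\qquad\text{for every }U.$$
For uniform $U$, the projection algorithm has expected worst-case ratio at most $2+4/\gamma$.

*Proof.* The function $\tau$ is well defined because $h-2t=\gamma n>0$. Any $h$ clients include all but at most $t$ members of $H$. They therefore include one of the $t+1$ smallest and one of the $t+1$ largest non-faulty values. Thus $\tau(u_j)$ lies in the $j$-th safe interval, whatever the Byzantine vectors are. This proves the inequality.

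Let $M(x)=\max_{T\subseteq H,|T|=t}\langle\sum_{i\in T}w_i,x\rangle$, which is $h\rho$-Lipschitz. Since the $w_i$ sum to zero,
$$\tau(x)=\frac{M(-x)-M(x)}{h-2t}.\tag{2}$$
So $\tau$ is odd and has the stated Lipschitz constant. By homogeneity and (F1),
$$\mathbb E\sum_j\tau(u_j)^2=\mathbb E\tau(g)^2=\mathrm{Var}\,\tau(g)\le(2\rho/\gamma)^2.$$
Lemma 2.4 gives the ratio. ∎

For larger blocks, we use a certificate that the safe area is far from the origin.

**Lemma 3.4.** Consider finitely many polytopes in a $k$-dimensional space $E$ with nonempty intersection. Suppose the point of the intersection nearest to the origin is $\delta\theta$, where $\delta>0$ and $\|\theta\|=1$. Then there are $m\le k$ halfspaces $G_j=\{x\in E:\langle a_j,x\rangle\ge b_j\}$, with unit normals $a_j\in E$ and $b_1>0$, such that each $G_j$ contains one of the polytopes and
$$G_1\cap\dots\cap G_m\subseteq\{x:\langle\theta,x\rangle\ge\delta\}.\tag{3}$$

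*Proof.* Describe each polytope by finitely many linear inequalities. By optimality, $\theta$ is a nonnegative combination of the inner normals of the inequalities that are tight at $\delta\theta$. By Carathéodory's theorem for cones, at most $k$ of them are needed. Taking the same combination of these inequalities gives (3). The origin violates the right side of (3), so some $b_j$ is positive, and we list it first. ∎

**Theorem 3.5 (Helly's theorem for random projections).** Let $\mathcal C$ be a finite family of convex sets in $\mathbb R^d$. Suppose that any $k+1$ or fewer of them have a common point of norm at most $r$. Then there is a 1-Lipschitz function $f$ on $S^{d-1}$ such that every $k$-dimensional subspace $E$ satisfies
$$\mathrm{dist}\Big(0,\bigcap_{Q\in\mathcal C}P_EQ\Big)\le2r\,\omega_f(E).$$
In particular, for a uniformly random $E$, the expected distance is $O(r\sqrt{k/d})$.

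*Proof.* Choose such a common point for each subfamily, and replace each set by the convex hull of the chosen points it contains. We may thus assume that the sets are polytopes.

Let $W$ be the closed set of unit vectors $a$ for which some $Q\in\mathcal C$ lies in $\{x:\langle a,x\rangle\ge0\}$. If $W$ is empty, every $Q$ contains the origin and we take $f=0$. Otherwise, let $f=\mathrm{dist}(\cdot,W)$.

Fix $E$. The projections have a common point by Helly's theorem. Suppose their intersection is at distance $\delta>0$ from the origin. Apply Lemma 3.4, and let $Q_j$ be a set with $P_EQ_j\subseteq G_j$.

Since $b_1>0$, we have $a_1\in W$ and so $f(a_1)=0$. Both $a_1$ and $-\theta$ lie in $E$, so $f(-\theta)\le2\omega_f(E)$. Choose $a\in W$ with $\|a+\theta\|\le2\omega_f(E)$, and let $Q_0$ be a set witnessing $a\in W$.

The sets $Q_0,\dots,Q_m$ have a common point $p$ of norm at most $r$. It satisfies $\langle a,p\rangle\ge0$, and (3) gives $\langle\theta,p\rangle\ge\delta$. Therefore
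$$\delta\le\langle a+\theta,p\rangle\le2r\,\omega_f(E).$$
The last claim follows from the bound $\mathbb E\,\omega_f(E)^2\le Ck/d$ in the proof of Lemma 2.5. ∎

Theorem 3.5 will cover $n\ge2(k+2)t$. To reach the optimal threshold, we count how many non-faulty vectors the halfspaces of Lemma 3.4 exclude. We will see that almost every short vector is excluded at least once, and that two of the halfspaces each exclude about half of the long vectors.

**Lemma 3.6.** Assume $\gamma>0$, and let $\lambda$ be as in (1). There is a 1-Lipschitz function $f$, independent of the Byzantine vectors, such that every $k$-dimensional subspace $E$ satisfies
$$\mathrm{dist}(0,\mathrm{Safe}(E))\le C\lambda\gamma^{-5/2}\big(\omega_f(E)+d^{-1/2}\big).$$

*Proof.* Let $\beta=\gamma/10$ and $\phi(x)=\min\{1,\max\{x,0\}\}$. We write $\nu(\cdot)$ for the fraction of indices in $H$ that have a given property.

*Step 1: typical directions.* For a scale $z>0$, let $J_z=\{i\in H:\|w_i\|>z\sqrt d/\beta\}$ index the long vectors. Define
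$$\begin{aligned}
\Psi_1(u)&=\frac1h\sum_{i\in H}\phi\big(\langle w_i,u\rangle/z\big),\\
\Psi_2(u)&=\frac1h\sum_{i\in J_z}\phi\big(\langle w_i,u\rangle/z+2\big),\\
\Psi_3(u)&=\frac1h\sum_{i\in H\setminus J_z}\phi\big(\langle w_i,u\rangle/z-\beta^{-3/2}\big).
\end{aligned}$$
For uniform $u$, symmetry gives $\mathbb E\Psi_1\le1/2$. Symmetry and (F2) give $\mathbb E\Psi_2\le\nu(J_z)/2+\beta$. Chebyshev's inequality gives $\mathbb E\Psi_3\le\beta$. By (1), all three functions are $(\lambda/z)$-Lipschitz.

Consider the scales $z_j=2^j\cdot4\lambda/(\beta\sqrt d)$ for $j\ge0$. By (F1) and Chebyshev's inequality, each function at scale $z_j$ exceeds its mean by more than $\beta$ with probability at most $4^{-j}/8$. Let $A$ be the closed set of unit vectors at which this happens for no function and no scale. Then $A$ has measure at least $1/2$.

Put $f=\mathrm{dist}(\cdot,A)$. Since $f$ vanishes on $A$, we have $\bar f^2/2\le\mathrm{Var}f\le2/d$, and so $\bar f\le2/\sqrt d$.

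*Step 2: directions in $E$.* Every unit vector of $E$ is within $\epsilon=\omega_f(E)+4/\sqrt d$ of $A$. Choose the scale $z=z_j$ with $\lambda\epsilon/\beta\le z<2\lambda\epsilon/\beta$, and write $J=J_z$. On the unit sphere of $E$, each of the three functions exceeds its mean by at most $2\beta$. Hence every unit vector $u\in E$ satisfies
$$\nu\big(\langle w_i,u\rangle\ge z\big)\le\tfrac12+2\beta,\tag{4}$$
$$\nu\big(i\in J,\ \langle w_i,u\rangle<-z\big)\ge\tfrac12\nu(J)-3\beta,\tag{5}$$
$$\nu\big(i\notin J,\ \langle w_i,u\rangle\ge2\beta^{-3/2}z\big)\le3\beta.\tag{6}$$

*Step 3: counting.* Suppose that $\delta=\mathrm{dist}(0,\mathrm{Safe}(E))>2\beta^{-3/2}z$. Apply Lemma 3.4 to the polytopes defining $\mathrm{Safe}(E)$. Each $G_j$ contains $h$ projected inputs, so it excludes at most $t$ of the points $P_Ew_i$.

Since $h-2t\ge\gamma h$, the halfspace $G_1$ contains a fraction at least $1/2+\gamma/2$ of these points. By (4), $0<b_1<z$. If $b_j\le-z$ held for all $j\ge2$, then $b_1a_1$ would lie in every $G_j$, and (3) would give $\delta<z$. So $m\ge2$, and we may assume $b_2>-z$.

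By (5), each of $G_1$ and $G_2$ excludes at least $(\nu(J)/2-3\beta)h$ indices of $J$. By (6) with $u=\theta$ and by (3), all but $3\beta h$ indices outside $J$ are excluded by some $G_j$. Counting exclusions over all halfspaces gives
$$kt\ge\big(\nu(J)-6\beta\big)h+\big(1-\nu(J)-3\beta\big)h=(1-9\beta)h.$$
This contradicts $h-kt=n-(k+1)t\ge10\beta h$. Therefore $\delta\le2\beta^{-3/2}z\le4\lambda\beta^{-5/2}\epsilon$. ∎

*Proof of Theorem 3.2.* For $k=1$, combine Lemma 3.3 with Lemma 2.5 for $f=\gamma\tau/(2\rho)$, which has mean zero.

For $k\ge2$, orthogonality of the blocks gives
$$\mathrm{dist}(0,\mathrm{Safe}_U)^2=\sum_\ell\mathrm{dist}(0,\mathrm{Safe}(E_\ell))^2.$$
If $n\le2(k+2)t$, then $\lambda\le10k\rho$, and the bound follows from Lemmas 3.6 and 2.5.

Otherwise, let $\mathcal C$ consist of the convex hulls of any $h-t$ non-faulty vectors. The hull of any $h$ received vectors contains a member of $\mathcal C$, so $\bigcap_{Q\in\mathcal C}P_EQ\subseteq\mathrm{Safe}(E)$. Any $k+1$ members together omit a set $T\subseteq H$ of at most $(k+1)t\le h/2$ indices. They all contain $\mu_{H\setminus T}$, which has norm at most $2(k+1)\rho$ by Lemma 2.2(b). The bound now follows from Theorem 3.5 and Lemma 2.5.

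In each case $f$ is independent of the Byzantine vectors, so the bound holds for all of them on the same event. Lemma 2.4 gives the ratio. ∎

The tail bound also accommodates stronger adversaries. If the faulty clients are selected after $U$ is published, we take a union bound over the $\binom nt$ layouts. For $d\ge n$, this only changes the constant. A silent client lowers both $n$ and $t$ by one, which increases $\gamma$. Allowing silent clients therefore multiplies the failure probability by at most $t$.

The factor $k$ is necessary, because the construction of [4, 5] for convex validity survives rotation.

**Lemma 3.7 (Lower bound for block validity).** Let $n>(k+1)t$ and $\alpha<2k$. There is an input on which, for almost every $U$, every $k$-block valid algorithm has ratio at least $\alpha$. For $k=1$, this holds for every $U$.

*Proof.* Take linearly independent vectors $a_1,\dots,a_k$ close to a unit vector $a$. Place $t$ non-faulty clients at each $a_j$, and all other clients at the origin.

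For almost every $U$, the projections of the $a_j$ onto each block $E$ are linearly independent. Then
$$\mathrm{Safe}(E)\subseteq\bigcap_j\mathrm{span}\{P_Ea_i:i\ne j\}=\{0\}.$$
For $k=1$ this holds for every $U$, because $h$ inputs are zero. The output is thus $0$.

As the $a_j$ tend to $a$, $\|\mathrm{Cent}^\star\|$ tends to $kt/h$. The candidate centroids approach the segment from $(k-1)ta/h$ to $kta/h$, so $\mathrm{Rad}$ tends to $t/(2h)$. ∎

### 3.3 The phase transition for box validity

For $k\ge2$, the threshold in Theorem 3.2 is the threshold for solvability. Box validity, however, is solvable for all $t<n/2$. In this subsection, $k=1$ and $\gamma=1-3t/n$ may be negative. Define
$$\Lambda=\begin{cases}1/\gamma&\text{if }\gamma\ge N^{-1/4},\\ N^{1/4}&\text{if }|\gamma|\le N^{-1/4},\\ |\gamma|\sqrt N&\text{if }\gamma\le-N^{-1/4}.\end{cases}$$
The *expected ratio* on a layout is the expectation, over $U$, of the supremum of the ratio over Byzantine vectors.

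**Theorem 3.8.** For uniform $U$, the projection algorithm has expected ratio at most $C\Lambda$ on every layout. Conversely, for every distribution of $U$, there is a layout on which every box-valid algorithm has expected ratio at least $c\Lambda$.

*Proof of the upper bound.* Lemma 3.3 covers $\gamma\ge\min\{N^{-1/4},1/200\}$.

For $\gamma\le-1/200$, an $O(\sqrt N)$ bound as in [5] suffices, and we include a short proof. Let $P'$ be the projection onto the span of all inputs, which has rank at most $N$. If the $j$-th safe interval is at distance $a>0$ from zero, then $h$ inputs have $j$-th coordinate at least $a$, or $h$ inputs have it at most $-a$. Their centroid has norm at most $2\,\mathrm{Rad}$, so $a\le2\,\mathrm{Rad}\,\|P'u_j\|$. Summing squares gives $\mathrm{dist}(0,\mathrm{Safe}_U)\le2\sqrt N\,\mathrm{Rad}$, and Lemma 2.4 applies.

It remains to treat $|\gamma|\le1/200$. Here $\lambda\le6\rho$, and we rescale so that $\lambda=1$. Let $q(x)$ be the positive part of the $(t+1)$-th smallest value $\langle w_i,x\rangle$, $i\in H$. The $j$-th safe interval is within $\max\{q(u_j),q(-u_j)\}$ of zero. By homogeneity,
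$$\mathbb E\Delta_U(X)^2\le2\,\mathbb Eq(g)^2.$$

Let $P$ be the projection onto the span of the $w_i$. By (1), $\frac1h\sum_i|\langle w_i,g\rangle|\le\|Pg\|$. Since $h-t\ge h/3$, this implies $q(g)\le3\|Pg\|$. Taking expectations, it also implies $\frac1h\sum_i\|w_i\|\le\sqrt{\pi N/2}$. So at least half of the $w_i$ have norm at most $3\sqrt N$.

For $0<z\le\sqrt N$, consider the $(1/z)$-Lipschitz function $\Psi_1$ from Lemma 3.6, evaluated at $g$. Every term $\phi(\langle w_i,g\rangle/z)$ has mean at most $1/2$. If $\|w_i\|\le3\sqrt N$, its mean is at most
$$\frac12-\frac12\Pr\Big[0<g_1\le\frac z{6\sqrt N}\Big]\le\frac12-\frac z{50\sqrt N}.$$
Hence $\mathbb E\Psi_1(g)\le1/2-z/(100\sqrt N)$. On the other hand, $q(g)\ge z$ implies $\Psi_1(g)\ge(h-t)/h\ge1/2-|\gamma|$. By (F1),
$$\Pr[q(g)\ge z]\le e^{-cz^4/N}\qquad\text{for }200|\gamma|\sqrt N\le z\le\sqrt N.$$
We integrate this bound up to $\sqrt N$ and apply the Cauchy–Schwarz inequality on the event $q(g)\ge\sqrt N$. This yields
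$$\mathbb Eq(g)^2\le C\gamma^2N+C\sqrt N+9\big(\mathbb E\|Pg\|^4\big)^{1/2}e^{-cN/2}\le C(\gamma^2N+\sqrt N).$$
By Lemma 2.4, the expected ratio is $O(|\gamma|\sqrt N+N^{1/4})$. This is $O(\Lambda)$ whenever $\gamma\le N^{-1/4}$. ∎

*Proof of the lower bound.* By Lemma 3.7, we may assume that $\Lambda$ exceeds a large constant. Then $N$ is large as well, because $\Lambda\le\sqrt N$.

We bound $\mathrm{dist}(\mathrm{Cent}^\star,\mathrm{Safe}_U)/\mathrm{Rad}$ from below, a quantity that does not depend on the algorithm. It suffices to do so for uniform $U$. Indeed, rotating the layout by an independent uniform matrix $O$ has the same effect as replacing $U$ by the uniform matrix $UO$. Some fixed $O$ then does at least as well as the average.

Let $\eta=\max\{|\gamma|,N^{-1/4}\}$. Then $\Lambda\le\eta\sqrt N$ and $\eta n\ge16$. If $\gamma<-N^{-1/4}$, put $m=0$. Otherwise $\Lambda=1/\eta$, and we put $m=\lceil2\eta n\rceil$. In both cases,
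$$\gamma n-m\le-\eta n,\qquad m\Lambda\le3n,\qquad 3m\le h.$$

*The non-faulty vectors.* Let $e_1,\dots,e_d$ be the standard basis. Place $2m$ vectors at $\Lambda e_1$ and $m$ vectors at $-2\Lambda e_1$. Arrange the rest in pairs $\pm\sqrt N e_j$, spread as evenly as possible over $j\le N$. If one vector is left over, place it at the origin.

The centroid is $0$. Each $j$ receives at most $2n/N$ pairs, so every subset of these vectors has a sum of norm at most $2m\Lambda+2n\le8n$.

Let $z=\Lambda/(100\sqrt d)$. Negating rows does not change $\mathrm{Safe}_U$, so assume $\langle e_1,u\rangle\ge0$ for every row $u$. Call a row *good* if $\Lambda\langle e_1,u\rangle>z$ and at most $\eta n/8$ pairs satisfy $\sqrt N|\langle e_j,u\rangle|\le z$.

By (F2), the first condition fails with probability at most $1/100$. The expected number of pairs counted in the second is at most $\eta n/200$, so it fails with probability at most $1/25$. By Markov's inequality, at least $d/2$ rows are good with probability at least $9/10$. Fix such a $U$.

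Put $b=\lceil\eta n/4\rceil$. Since $h=2t+\gamma n$, the number of non-faulty values below $z$ in a good row is at most
$$\frac{h-m}2+\frac{\eta n}8+1\le t-\frac{3\eta n}8+1\le t-b.$$

*The Byzantine vectors.* These must shift the safe intervals without increasing $\mathrm{Rad}$ by much. For each row $j$, draw $b$ Byzantine clients independently and uniformly, and let $n_{ij}$ count the draws of client $i$. Set
$$v_i=z\sum_{j=1}^d\Big(1-\frac tb\,n_{ij}\Big)u_j.$$
In each row, all but at most $b$ Byzantine values equal $z$. A good row thus has at most $t$ values below $z$ in total, so its safe interval lies in $[z,\infty)$. For every outcome of the draws,
$$\mathrm{dist}(0,\mathrm{Safe}_U)\ge z\sqrt{d/2}\ge\Lambda/150.$$

For a set $T$ of Byzantine clients, let $Y_j(T)=\sum_{i\in T}(1-tn_{ij}/b)$. These variables are independent over $j$ and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $t^2/(4b)$, which gives $\mathbb E\exp(bY_j(T)^2/t^2)\le\sqrt2$. Consequently,
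$$\mathbb E\sum_T\exp\Big(\frac b{t^2}\sum_jY_j(T)^2\Big)\le2^{t+d/2}.$$
Some outcome therefore satisfies, for all $T$,
$$\Big\|\sum_{i\in T}v_i\Big\|^2\le\frac{z^2t^2(t+d)}b\le\frac{\Lambda^2n^2}{\eta N}\le n^2.$$
For this outcome, every subset of the $n$ inputs has a sum of norm at most $9n$. Thus $\mathrm{Rad}\le9n/h\le18$, and the ratio is $\Omega(\Lambda)$. ∎

### 3.4 Fast rotations and peer-to-peer networks

Applying a dense rotation takes $O(d^2)$ operations per vector. For a guarantee in expectation, the randomized Hadamard transform [2] is enough. We pad with zeros so that $d$ is a power of two.

**Lemma 3.9.** Let $k=1$ and $\gamma>0$. Obtain $U$ by multiplying the columns of the normalized Hadamard matrix by independent uniform signs. Then the projection algorithm takes $O(nd\log(2d))$ operations and has expected ratio at most $2+6/\gamma$.

*Proof.* Each row is distributed as $\xi/\sqrt d$, with $\xi$ uniform in $\{-1,1\}^d$. By Lemma 3.3, $\mathbb E\Delta_U(X)^2\le\mathbb E\tau(\xi)^2$.

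Suppose the maximum defining $M(\xi)$ is attained by the subset sum $a$. Flipping $\xi_j$ decreases $M$ by at most $2|a_j|$, and $\|a\|\le h\rho$. The Efron–Stein inequality [3] bounds the variance by half the expected sum of the squared decreases. Hence $\mathrm{Var}M(\xi)\le2h^2\rho^2$. By (2), $\mathbb E\tau(\xi)^2\le8\rho^2/\gamma^2$, and Lemma 2.4 gives the ratio. The running time follows from the fast Hadamard transform and linear-time selection. ∎

Our upper bounds for $n>3t$ also hold in a synchronous, fully connected network without a server. As in [5], the clients first agree on the list of inputs using interactive consistency [15]. Each then runs the projection algorithm locally. The matrix $U$ is a public setup parameter and the algorithm is deterministic, so all non-faulty clients obtain the same output.

## 4 Guarantees for the training process

Let $v_i(x)$ be the vector that a non-faulty client $i$ sends when the model is $x\in\mathbb R^d$. Write $X(x)$ for the resulting layout and $\rho(x)$ for its radius. For smooth losses, these maps are Lipschitz both in *FedSGD*, where $v_i=\nabla F_i$, and in *FedAvg* with a fixed number of local gradient steps. Throughout this section, $k=1$ and $\gamma>0$.

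An adversary who knows $U$ might steer the model towards a point whose layout is aligned with $U$. The next theorem limits what this can achieve. The reason is that the number of distinguishable models grows exponentially in $d$, while the failure probability in Theorem 3.2 decays exponentially in $d$.

**Theorem 4.1 (One coordinate system for all models).** Suppose the maps $v_i$, $i\in H$, are $L$-Lipschitz on a ball of radius $B$. Let $\epsilon>0$ and $s^2=1+\ln(1+2LB\sqrt N/\epsilon)$. With probability at least $1-e^{-d}$, every $x$ in the ball satisfies
$$\Delta_U(X(x))\le\frac{Cs}\gamma\big(\rho(x)+\epsilon\big).$$

*Proof.* The ball has an $\epsilon/(L\sqrt N)$-net with at most $e^{d(s^2-1)}$ points. With probability at least $1-e^{-d}$, the bound of Theorem 3.2 holds at all of them.

Now move from a point $x$ to its nearest net point $x'$, keeping the Byzantine vectors fixed. Each non-faulty vector moves by at most $\epsilon/\sqrt N$. So the centroid moves by at most $\epsilon$, and $\rho$ changes by at most $2\epsilon$. The endpoints of the $j$-th safe interval move by at most $\max_{i\in H}|\langle v_i(x)-v_i(x'),u_j\rangle|$. The squares of these maxima sum to at most $\min\{h,d\}\epsilon^2/N\le\epsilon^2$. Hence $\Delta_U$ changes by at most $2\epsilon$. ∎

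We apply this to FedSGD. Let $F=\frac1h\sum_{i\in H}F_i$, where each $\nabla F_i$ is $L$-Lipschitz, and let $D=F(x_0)-\inf F<\infty$. In round $r$, the server computes an estimate $y_r$ with any aggregation rule and sets $x_{r+1}=x_r-\Pi(y_r)/L$. Every aggregate $\Pi(y_r)$ is box valid in the same coordinate system.

**Corollary 4.2.** Let $\zeta>0$. Suppose that $\rho(x)\le\zeta$ for all $x$, and that the rule always returns an estimate within $\zeta$ of $\nabla F(x)$. With probability at least $1-e^{-d}$ over $U$, the following holds for every Byzantine strategy. Within $LD/\zeta^2$ rounds, the iteration reaches a model with
$$\|\nabla F(x_r)\|\le\frac{C\zeta}\gamma\sqrt{\log\big(2+NLD/\zeta^2\big)}.$$

*Proof.* Apply Theorem 4.1 with $\epsilon=\zeta$ to the ball of radius $2D/\zeta$ around $x_0$. By Lemma 2.4, the aggregation error in this ball is at most $\alpha=Cs\zeta/\gamma$, where we take $\alpha\ge\zeta$. For $x_r$ in the ball, smoothness gives
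$$F(x_r)-F(x_{r+1})\ge\frac{\|\nabla F(x_r)\|^2-\alpha^2}{2L}.$$
If $\|\nabla F(x_r)\|>2\alpha$, the right side is at least $3\alpha^2/(2L)$. It is also at least $\frac\alpha2\|x_{r+1}-x_r\|$, because $\|\Pi(y_r)\|\le\frac32\|\nabla F(x_r)\|$. By induction, the iterates stay in the ball until the gradient norm first drops to $2\alpha$. This takes at most $2LD/(3\alpha^2)$ rounds. ∎

Two choices of the underlying rule are of interest.

- **Polynomial time.** Suppose the covariance of the non-faulty gradients has operator norm at most $\sigma^2$. Spectral filtering has error $O(\sigma\sqrt{t/n})$ for $t<n/3$ [22]. By Lemma 2.2(c), the corollary applies with $\zeta=O(\sigma\sqrt{t/n})$.
- **Optimal dependence on the layout.** Following [17], output $\mu_I$ for a set $I$ of $h$ clients that minimizes $\rho((v_i)_{i\in I})$. Both $\mu_I$ and $\mu_H$ are within $2\rho$ of $\mu_{I\cap H}$, so the corollary applies with $\zeta=4\sup_x\rho(x)$. This rule searches over exponentially many sets.

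No such guarantee holds for a coordinate system that is fixed before the losses. Take $F_i(x)=\frac12\|x-a_i\|^2$ with the layout of [5]. For each $j\le m=\min\{\lfloor h/t\rfloor,d\}$, exactly $t$ non-faulty clients have $a_i=u_j$, and all other clients use $a_i=0$. Starting from $x_0=0$, every box-valid aggregate is zero. The model never moves, and its gradient norm stays at $\sqrt m\,t/h$. For the same losses and $t\le n/4$, Corollary 4.2 gives $O(\sqrt{\log(2N)}\,t/h)$ in almost every coordinate system.
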